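# The price of causality in generalized nearly isotonic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic program for generalized nearly isotonic optimization (GNIO) reads all the data before it outputs a single fitted value. We determine how much is lost when each value must be fixed as its loss arrives. For i.i.d. convex losses and constant parameters, the sharp long-run factor is $e/(e-1)\approx1.582$. The known factor for the fused penalty, which is optimal against an adversary, is $2$. If the parameters vary with position inside a band whose lower and upper ends have ratio $c$, the sharp factor is $1/(1-e^{-c})$. These factors are attained by a damped, forward-only version of the dynamic program. It is deterministic, does not know the distribution, and takes $O(\log n)$ operations per sample for $\ell_1$ and $\ell_2$ losses. The guarantee extends to fixed losses arriving in random order. For the unweighted $\ell_1$ loss the sharp factor is $3/2$.

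## 1 Introduction

This paper concerns the minimization over $x\in\mathbb R^n$ of

$$F_n(x)=\sum_{i=1}^n f_i(x_i)+\sum_{i=1}^{n-1}\lambda_i(x_i-x_{i+1})_++\sum_{i=1}^{n-1}\mu_i(x_{i+1}-x_i)_+ ,\tag{1}$$

where the losses $f_i$ are convex and $\lambda_i,\mu_i\ge0$. We write $a_+=\max(a,0)$, $a_-=\max(-a,0)$ and $\mathrm{OPT}_n=\min F_n$. Yu, Chen and Li [19] call (1) the GNIO problem. It includes nearly isotonic regression ($\mu_i=0$) and the fused lasso ($\lambda_i=\mu_i$). The losses $w_i|x-y_i|$ and $w_i(x-y_i)^2$ give $\ell_1$-GNIO and $\ell_2$-GNIO.

We call a rule for choosing $x$ *causal* if each $x_i$ depends only on $f_1,\dots,f_i$ and on independent randomization. The following two assumptions are in force unless we say otherwise.

**Assumption 1.** The $f_i$ are independent copies of a random convex function $f:\mathbb R\to\mathbb R$ with bounded level sets and $\min f=0$. Its smallest minimizer $y$ satisfies $\mathbb E|y|<\infty$.

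**Assumption 2.** There are finite constants with $0\le\underline\lambda\le\lambda_i\le\lambda$ and $0\le\underline\mu\le\mu_i\le\mu$ for all $i$, and

$$c:=\frac{\underline\lambda+\underline\mu}{\lambda+\mu}\in(0,1].$$

Constant parameters correspond to $c=1$. The normalization $\min f=0$ is the hardest case among nonnegative losses, since a cost common to all solutions only lowers the ratio between them.

We now review the closest work. The algorithm of [19], like those of Johnson [13] and of Kolmogorov, Pock and Rolínek [15], makes two passes. In the forward pass, a "sum" step adds a loss to a convex message, and an "update" step truncates the slope of the result at two breakpoints. In the backward pass, a "recover" step obtains each coordinate by clipping its successor between those breakpoints. The backward pass makes the method non-causal.

For constant parameters, causal rules have been studied against an adversary, under the name of online convex optimization with switching costs. Lin, Wierman, Andrew and Thereska [16] obtained competitive ratio $3$, and Bansal et al. [4] obtained $2$. Antoniadis and Schewior [3] and Albers and Quedenfeld [2] proved that $2$ is optimal.

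For random inputs, comparisons between causal and clairvoyant decisions are called prophet inequalities; see Hill and Kertz [10] for i.i.d. optimal stopping. Correa et al. [6] proved a sharp factor $2$ for the profit from repeated trading at i.i.d. prices. Bhuyan, Mukherjee and Wierman [5] treat random inputs with quadratic losses and quadratic switching costs. We know of no bound below $2$ for (1) that holds for all i.i.d. convex losses. This leads to the following question:

*On i.i.d. data, by what factor must the GNIO objective increase when the backward pass is forbidden?*

We show that the answer is $1/(1-e^{-c})$. A causal algorithm that knows only $\lambda$ and $\mu$ achieves

$$\mathbb E F_n(x)\le\frac{1}{1-e^{-c}}\,\mathbb E\,\mathrm{OPT}_n+o(n).\tag{2}$$

For each $c$, no causal rule has a smaller factor, even if it knows the distribution, the horizon and all the parameters. With constant parameters, the algorithm also has the least long-run cost among causal rules for each individual distribution.

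The proof cuts (1) into level sets. At each level, the offline optimum is essentially the throughput of a finite buffer fed by the slopes of the losses. The causal optimum is the throughput predicted by freezing the buffer at the content where mean inflow equals mean outflow. The main step is a sharp inequality between these two quantities.

Section 2 gives the level-set tools. Section 3 presents the algorithm and proves (2), and Section 4 describes its implementation. Section 5 proves sharpness, treats the unweighted $\ell_1$ loss, and shows that independence alone does not suffice. Section 6 concludes, and the Appendix proves one scalar inequality.

## 2 Preliminaries

After dividing (1) by $\lambda+\mu$, we assume from now on that $\lambda+\mu=1$. A prime denotes the right derivative.

We use the standard reduction to binary problems [11]. For a level $t\in\mathbb R$, put

$$\xi_i=f_i'(t),\qquad z_i=\mathbf 1\{x_i>t\},\qquad \ell(\xi,z)=z\,\xi_++(1-z)\,\xi_- .$$

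Let $y_i$ be the smallest minimizer of $f_i$. Then $\xi_i<0$ exactly when $t<y_i$, and $f_i(y_i)=0$. Hence $f_i(x_i)=\int\ell(\xi_i,z_i)\,dt$. Also $(x_i-x_j)_+=\int(z_i-z_j)_+\,dt$. Thus $F_n(x)$ is an integral of binary objectives. Writing

$$J_{\lambda,\mu}(z)=\sum_{i=1}^n\ell(\xi_i,z_i)+\sum_{i=1}^{n-1}\big[\lambda(z_i-z_{i+1})_++\mu(z_{i+1}-z_i)_+\big],$$

we obtain

$$\int J_{\underline\lambda,\underline\mu}(z)\,dt\le F_n(x)\le\int J_{\lambda,\mu}(z)\,dt.\tag{3}$$

The first lemma is the offline dynamic program at a single level. Its state is a buffer of capacity $c$, a form of the finite dam of storage theory [17]:

$$D_0=0,\qquad D_i=\min\{c,(D_{i-1}+\xi_i)_+\},\qquad T_n=\sum_{i=1}^n\min\{(\xi_i)_-,D_{i-1}\}.\tag{4}$$

Here $T_n$ is the total outflow.

**Lemma 1.** $\ \big|\min_{z\in\{0,1\}^n} J_{\underline\lambda,\underline\mu}(z)-T_n\big|\le c$.

*Proof.* Put $P_i=D_i-\underline\lambda\in[-\underline\lambda,\underline\mu]$. The increment $P_i-P_{i-1}$ is the inflow $\min\{(\xi_i)_+,c-D_{i-1}\}$ minus the outflow $\min\{(\xi_i)_-,D_{i-1}\}$. Therefore

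$$\begin{aligned}\ell(\xi_i,z_i)&\ge\min\{(\xi_i)_-,D_{i-1}\}+z_i(P_i-P_{i-1}),\\ \underline\lambda(z_i-z_{i+1})_++\underline\mu(z_{i+1}-z_i)_+&\ge P_i(z_{i+1}-z_i).\end{aligned}$$

Summing gives $J_{\underline\lambda,\underline\mu}(z)\ge T_n+z_nP_n-z_1P_0$, and $|z_nP_n-z_1P_0|\le c$.

Call $j$ an overflow if $D_{j-1}+\xi_j>c$, and an underflow if $D_{j-1}+\xi_j<0$. Set $z_i=1$ if the first such event at or after $i$ is an underflow, and $z_i=0$ otherwise. The first inequality above is then an equality. This $z$ rises only just after an overflow, where $P_i=\underline\mu$. It falls only just after an underflow, where $P_i=-\underline\lambda$. So the second inequality is also an equality. ∎

For causal rules we use a one-step problem. For $d\in[0,1]$ and $v\in\{0,1\}$, checking both signs of $\xi$ gives

$$\min_{z\in\{0,1\}}\big\{\ell(\xi,z)+d(z-v)_++(1-d)(v-z)_+\big\}=(1-v)\min\{\xi_-,d\}+v\min\{\xi_+,1-d\}.\tag{5}$$

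**Lemma 2.** Let $d_1,\dots,d_n\in[0,1]$ and $z\in\{0,1\}^n$. Put $o_i=\min\{(\xi_i)_-,d_i\}$, $r_i=\min\{(\xi_i)_+,1-d_i\}$ and

$$S=\sum_{i=2}^n\big[(1-z_{i-1})\,o_i+z_{i-1}(r_i+d_i-d_{i-1})\big].$$

Then $J_{\lambda,\mu}(z)\ge S-1$. If, for every $i\ge2$, $z_i$ attains the minimum in (5) with $(\xi,d,v)=(\xi_i,d_i,z_{i-1})$, then $J_{\lambda,\mu}(z)\le\ell(\xi_1,z_1)+S+1$.

*Proof.* Since $\lambda+\mu=1$,

$$\lambda(v-z)_++\mu(z-v)_+=d(z-v)_++(1-d)(v-z)_+-(d-\mu)(z-v).$$

Apply this identity and (5) for $i=2,\dots,n$, and sum by parts. The result is

$$J_{\lambda,\mu}(z)\ge\ell(\xi_1,z_1)+S+(d_1-\mu)z_1-(d_n-\mu)z_n,$$

with equality when all the minima are attained. Both $(d_1-\mu)z_1$ and $(d_n-\mu)z_n$ lie in $[-\mu,\lambda]$. ∎

With $\xi=f'(t)$, define

$$A(d)=\mathbb E\min\{\xi_-,d\},\qquad B(d)=\mathbb E\min\{\xi_+,1-d\}.$$

Both functions are continuous on $[0,1]$. The function $A$ is nondecreasing with $A(0)=0$, and $B$ is nonincreasing with $B(1)=0$. They therefore agree at some $d^*$, and we set

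$$\omega(t)=A(d^*)=B(d^*)=\max_{d\in[0,1]}\min\{A(d),B(d)\},\qquad\Omega=\int\omega(t)\,dt.\tag{6}$$

Let $p(t)=\mathbb P(y>t)$ for $t\ge0$, and $p(t)=\mathbb P(y\le t)$ for $t<0$. Then $\omega\le p$ and $\int p=\mathbb E|y|$, so $\Omega$ is finite. Our error terms are multiples of

$$\varepsilon_n=\int\min\{n^{3/4},\,n\,p(t)\}\,dt .$$

Dominated convergence gives $\varepsilon_n=o(n)$. If $|y|\le R$, then $\varepsilon_n\le2Rn^{3/4}$.

**Proposition 1.** If $\lambda_i\equiv\lambda$ and $\mu_i\equiv\mu$, every causal rule satisfies $\mathbb EF_n(x)\ge n\Omega-2\varepsilon_n$.

*Proof.* Use Lemma 2 with $d_i\equiv d^*$. Since $z_{i-1}$ is independent of $\xi_i$, we have $\mathbb ES=(n-1)\omega$. Hence

$$\mathbb EJ_{\lambda,\mu}(z)\ge(n\omega-2)_+\ge n\omega-\min\{2,np\}.$$

Now integrate over $t$. ∎

## 3 A damped dynamic programming algorithm for (1)

We change the algorithm of [19] in three ways. The message now estimates future cost, so $\lambda$ and $\mu$ exchange roles in the truncation. The clipping is applied to the preceding coordinate. Finally, the updated message is averaged with the old one.

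> **Algorithm 1** (damped dynamic programming)
>
> Set $x_0=0$ and $h_1(x)=\lambda x_++\mu x_-$. For $i=1,2,\dots$, on receiving $f_i$:
>
> 1. **sum:** $g_i=h_i+f_i$.
> 2. **update:** $b_i^-=\inf\{t:g_i'(t)\ge-\mu\}$, $\ b_i^+=\inf\{t:g_i'(t)>\lambda\}$, and $\tilde h_i'=\min\{\lambda,\max\{-\mu,g_i'\}\}$.
> 3. **recover:** output $x_i=\min\{b_i^+,\max\{b_i^-,x_{i-1}\}\}$.
> 4. **damp:** $h_{i+1}'=(1-\gamma_i)h_i'+\gamma_i\tilde h_i'$, where $\gamma_i=i^{-1/2}$.

Here $\inf\emptyset=+\infty$, and additive constants in the messages play no role. Two-threshold policies are classical for proportional adjustment costs [8]. Step 4 is a stochastic approximation of the kind used to learn value functions in [1, 18]. We analyze it directly.

By induction, $h_i'$ is nondecreasing and right-continuous, with values in $[-\mu,\lambda]$. It follows that $b_i^-\le y_i\le b_i^+$. So $x_i$ is finite and lies between $x_{i-1}$ and $y_i$.

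### 3.1 The cost of Algorithm 1

Fix a level $t$, put $d_i=h_i'(t)+\mu\in[0,1]$, and define $o_i,r_i$ as in Lemma 2. Step 4 becomes

$$d_{i+1}=d_i+\gamma_i(r_i-o_i).\tag{7}$$

Step 3 acts as follows.

- If $z_{i-1}=0$, then $z_i=1$ exactly when $t<b_i^-$, that is, when $\xi_i<-d_i$.
- If $z_{i-1}=1$, then $z_i=1$ exactly when $t<b_i^+$. Thus $z_i=1$ implies $\xi_i\le1-d_i$, and $z_i=0$ implies $\xi_i\ge1-d_i$.

In both cases $z_i$ attains the minimum in (5). In particular, $\ell(\xi_i,z_i)\le1$.

**Proposition 2.** Algorithm 1 satisfies $\mathbb EF_n(x)\le n\Omega+6\varepsilon_n$.

*Proof.* By (3), it suffices to prove the following two bounds at each level:

$$\mathbb EJ_{\lambda,\mu}(z)\le n\omega+6n^{3/4},\qquad \mathbb EJ_{\lambda,\mu}(z)\le4np.\tag{8}$$

Put $m=B-A$. By (6), $\max\{A,B\}\le\omega+|m|$. The pair $(d_i,z_{i-1})$ is independent of $\xi_i$, so Lemma 2 and (7) give

$$\mathbb EJ_{\lambda,\mu}(z)\le n\omega+\sum_{i=1}^n\mathbb E|m(d_i)|+\sum_{i=1}^n\gamma_i+2.\tag{9}$$

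The function $m$ is nonincreasing, vanishes at $d^*$, and satisfies $|m|\le1$. Its Lipschitz constant is at most $\mathbb P(\xi<0)+\mathbb P(\xi>0)\le1$. So $\Phi(d)=-\int_{d^*}^d m$ takes values in $[0,1]$, and (7) yields

$$\mathbb E\Phi(d_{i+1})\le\mathbb E\Phi(d_i)-\gamma_i\,\mathbb E\,m(d_i)^2+\gamma_i^2/2.\tag{10}$$

Dividing by $\gamma_i$ and summing by parts gives

$$\sum_{i=1}^n\mathbb E\,m(d_i)^2\le\sqrt n+\tfrac12\sum_{i=1}^n\gamma_i\le2\sqrt n .$$

By Cauchy–Schwarz, $\sum_i\mathbb E|m(d_i)|\le\sqrt2\,n^{3/4}$. With (9), this proves the first bound in (8).

For the second bound, first let $t\ge0$. Then $z_0=0$, $d_1=1$ and $p=\mathbb P(\xi<0)$. Let $N$ be the number of $i\le n$ with $\xi_i<0$. A rise of $z$ occurs only at such an index and incurs no loss there. Together with the following fall, it costs at most $\lambda+\mu=1$. At any other index with $\xi_i<0$, the loss is at most $1$. At an index with $\xi_i\ge0$, it is at most $r_i$. Hence $J_{\lambda,\mu}(z)\le N+\sum_i r_i$.

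Put $\bar d_i=1-d_i\ge0$. Since $\bar d_1=0$ and $\mathbb Eo_j\le p$, equation (7) gives $\mathbb E\bar d_i\le p\sum_{j<i}\gamma_j\le2p\sqrt i$. It also gives

$$\sum_{i=1}^n(r_i-o_i)=\sum_{i=1}^n\sqrt i\,(\bar d_i-\bar d_{i+1})\le\sum_{i=1}^n\frac{\bar d_i}{\sqrt i}.$$

Therefore $\mathbb E\sum_i r_i\le3np$, and $\mathbb EJ_{\lambda,\mu}(z)\le4np$.

For $t<0$ we have $z_0=1$, $d_1=0$ and $p=\mathbb P(\xi\ge0)$. The same argument applies after exchanging rises with falls, $\{\xi_i<0\}$ with $\{\xi_i\ge0\}$, $o_i$ with $r_i$, and $\bar d_i$ with $d_i$. ∎

### 3.2 A sharp lower bound for the offline optimum

We now compare the throughput $T_n$ with $n\omega$. The next lemma supplies the derivative of a potential function for the buffer. Its geometric weights resemble those of randomized ski rental [14], but here they must account for moves in both directions.

**Lemma 3.** Let $d\in(0,1)$, $u=1-d$ and $c\in(0,1]$. There is a nonincreasing $\varphi:[0,c]\to[0,1]$ such that, for every $x\in[0,c]$,

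$$H(x):=\frac1d\int_{(x-d)_+}^{x}(1-\varphi)+\frac1u\int_x^{\min\{c,x+u\}}\varphi\ \ge\ 1-e^{-c}.$$

*Proof.* Replacing $\varphi(s)$ by $1-\varphi(c-s)$, and $x$ by $c-x$, exchanges $d$ and $u$. So we may assume $d\le1/2$.

For $s\ge0$, put $\psi(s)=u^{\lfloor s/d\rfloor}$ and $W(s)=\int_s^\infty\psi$. For integers $k\ge0$ and $\theta\in[0,1]$,

$$W\big((k+\theta)d\big)=u^k(1-\theta d).\tag{11}$$

In particular, $W(0)=1$ and $W(s+d)=uW(s)$. Let $\bar c=\min\{c,u\}$ and define

$$a=\frac{u}{1-W(\bar c)+W(c)},\qquad\varphi=a\psi,\qquad\eta=\frac{1-W(\bar c)}{1-W(\bar c)+W(c)} .$$

Since $0\le W(\bar c)-W(c)\le c-\bar c\le d$, we have $0<a\le1$. So $\varphi$ is nonincreasing with values in $[0,1]$.

We claim that $H\ge\eta$ on $[0,c]$. If $c<d$, then $a=u$ and $\eta=c$, and $H(x)=x+(c-x)=\eta$.

Now let $c\ge d$. For $x\in[d,c]$ we have $x+u\ge c$ and $W(x-d)-W(x)=dW(x)/u$. Hence

$$H(x)=1-\frac{aW(x)}u+\frac{a\,(W(x)-W(c))}{u}=1-\frac{aW(c)}u=\eta .$$

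For $x\in[0,d]$,

$$H(x)=\frac{(1-a)x}{d}+\frac au\Big(\int_0^{\min\{c,x+u\}}\psi-x\Big).$$

This function is concave, because $\psi$ is nonnegative and nonincreasing. Its endpoint values are $H(0)=a(1-W(\bar c))/u=\eta$ and $H(d)=\eta$. This proves the claim.

Finally, $\eta\ge1-e^{-c}$ is equivalent to

$$W(\bar c)+(e^c-1)W(c)\le1,\tag{12}$$

which is proved in the Appendix. ∎

**Proposition 3.** At every level, $\mathbb ET_n\ge(1-e^{-c})\,n\omega-c$. Consequently,

$$\mathbb E\,\mathrm{OPT}_n\ge(1-e^{-c})\,n\Omega-2\varepsilon_n .$$

*Proof.* The first claim is trivial if $\omega=0$. Otherwise $d:=d^*$ lies in $(0,1)$. Take $u$ and $\varphi$ from Lemma 3. For $x\in[0,c]$ and $s\ge0$, put

$$V(x)=\int_0^x\varphi,\qquad Q^-_x(s)=\int_{(x-s)_+}^x(1-\varphi),\qquad Q^+_x(s)=\int_x^{\min\{c,x+s\}}\varphi .$$

With $x=D_{i-1}$, the recursion (4) gives

$$T_i-T_{i-1}+V(D_i)-V(D_{i-1})=Q^-_x\big((\xi_i)_-\big)+Q^+_x\big((\xi_i)_+\big).\tag{13}$$

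Because $\varphi$ is nonincreasing with values in $[0,1]$, both $Q_x^-$ and $Q_x^+$ are nondecreasing and concave in $s$. Both vanish at $0$. Therefore

$$Q_x^-(s)\ge\frac{Q_x^-(d)}d\min\{s,d\},\qquad Q_x^+(s)\ge\frac{Q_x^+(u)}u\min\{s,u\}.$$

Given the past, the mean of (13) is thus at least

$$\frac{Q_x^-(d)}dA(d)+\frac{Q_x^+(u)}uB(d)=\omega H(x)\ge(1-e^{-c})\,\omega .$$

Summing over $i$ and using $0\le V\le c$ proves the first claim.

By Lemma 1,

$$\mathbb E\min_z J_{\underline\lambda,\underline\mu}(z)\ge\big((1-e^{-c})n\omega-2\big)_+\ge(1-e^{-c})n\omega-\min\{2,np\}.$$

Integrating over $t$ and using (3) proves the second claim. ∎

**Theorem 1.** Under Assumptions 1 and 2, with the scaling $\lambda+\mu=1$, the output of Algorithm 1 satisfies, for every $n$,

$$(1-e^{-c})\,\mathbb EF_n(x)\le\mathbb E\,\mathrm{OPT}_n+8\varepsilon_n .$$

If $\lambda_i\equiv\lambda$ and $\mu_i\equiv\mu$, then $\mathbb EF_n(x)/n\to\Omega$, and the expected cost of Algorithm 1 exceeds that of any causal rule by at most $8\varepsilon_n$.

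*Proof.* Combine Proposition 2 with Proposition 3 for the first statement, and with Proposition 1 for the second. ∎

**Remark 1.** The parameters enter the first statement only through (3). They may therefore be chosen within their band by an adversary who sees all the losses.

The guarantee also holds without an underlying distribution, provided the order is random.

**Corollary 1.** Fix $n$ real-valued convex losses with bounded level sets, minimum value $0$, and smallest minimizers in $[-R,R]$. Present them in uniformly random order. Under Assumption 2, Algorithm 1 satisfies

$$(1-e^{-c})\,\mathbb EF_n(x)\le\mathbb E\,\mathrm{OPT}_n+CRn^{3/4},$$

where $C$ is an absolute constant.

*Proof.* Let $f$ be uniform on the list, and fix a level. Let $\Delta_i$ be the Kolmogorov distance between the law of $\xi$ and the conditional law of $\xi_i$ given the first $i-1$ arrivals. The latter is the empirical law of $n-i+1$ draws without replacement.

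For $k$ draws with replacement, the expected Kolmogorov distance is $O(k^{-1/2})$ [7]. Sampling without replacement does not increase the mean of a convex function of the empirical law ([12]; see [9] for the vector form). Hence $\sum_i\mathbb E\Delta_i=O(\sqrt n)$.

In (9), in (10) and in taking the mean of (13), independence served only to compute conditional means of monotone $[0,1]$-valued functions of $\xi_i$. Each such mean now changes by at most $\Delta_i$. So (9) and the bound on $\mathbb ET_n$ change by $O(\sqrt n)$. Inequality (10) gains the term $2\gamma_i\mathbb E\Delta_i$, which leaves $\sum_i\mathbb E\,m(d_i)^2=O(\sqrt n)$. At each level we obtain

$$\mathbb EJ_{\lambda,\mu}(z)\le n\omega+O(n^{3/4}),\qquad\mathbb E\min J_{\underline\lambda,\underline\mu}\ge(1-e^{-c})n\omega-O(\sqrt n).$$

All outputs lie in $[-R,R]$, so levels outside this interval cost nothing. Integrating over $[-R,R]$ finishes the proof. ∎

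## 4 Implementation details of Algorithm 1 for $\ell_1$- and $\ell_2$-GNIO

Damping preserves breakpoints that the offline algorithm would delete. We therefore store the message in a search tree.

**Proposition 4.** For $\ell_1$-GNIO and $\ell_2$-GNIO, iteration $i$ of Algorithm 1 can be carried out with $O(\log(i+1))$ operations in the worst case.

*Proof.* Steps 1, 2 and 4 combine to give

$$h_{i+1}'(t)=\begin{cases}(1-\gamma_i)h_i'(t)-\gamma_i\mu,&t<b_i^-,\\ h_i'(t)+\gamma_if_i'(t),&b_i^-\le t<b_i^+,\\ (1-\gamma_i)h_i'(t)+\gamma_i\lambda,&t\ge b_i^+.\end{cases}$$

Thus $h_i'$ is piecewise affine, and iteration $i$ adds at most the three breakpoints $b_i^-,y_i,b_i^+$. On each of the resulting intervals, the change has the form $q(t)\mapsto\alpha q(t)+\beta t+\delta$. Two such maps compose to a third in constant time.

Store the $O(i)$ pieces in order in a balanced search tree. Each node carries one pending map for its subtree, which is passed to its children before the node is visited or rotated. Splitting a piece, or applying a map to an interval, then takes $O(\log(i+1))$ operations.

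After splitting at $y_i$, each of $b_i^\pm$ is found by one descent of the tree and at most one linear equation, since $g_i'$ is nondecreasing. An iteration therefore needs two searches, at most three splits and at most four interval updates. ∎

## 5 Extremal instances

### 5.1 Sharpness of Theorem 1

The hard instance is a sequence of ski-rental problems with geometric durations, in the spirit of [14].

**Theorem 2.** Let $\delta>0$, and consider either of the following settings:

1. any prescribed constant parameters with $\lambda+\mu=1$, so that $c=1$;
2. any prescribed $c\in(0,1)$, with $\mu_i=0$ and a suitable periodic sequence $\lambda_i\in\{c,1\}$.

There are i.i.d. weighted $\ell_1$ losses with $y_i\in\{0,1\}$ such that $\mathbb E\,\mathrm{OPT}_n$ grows linearly and, for all large $n$, every causal rule satisfies

$$\mathbb EF_n(x)\ge\Big(\frac1{1-e^{-c}}-\delta\Big)\mathbb E\,\mathrm{OPT}_n .$$

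*Proof.* Let $f(x)=|x|$ with probability $q$ (a *heavy* sample), and $f(x)=q|x-1|$ otherwise (a *light* sample). At levels $t\in[0,1)$, the slope $\xi$ is $1$ or $-q$, and $A(q)=B(q)=q(1-q)$. At other levels $\omega=0$. So $\Omega=q(1-q)$, and $\mathbb E\,\mathrm{OPT}_n$ grows linearly by Proposition 3.

Let $N$ be the number of consecutive light samples starting at a given index. Then $\mathbb P(qN>s)\le e^{-s}$, and hence

$$\mathbb E\min\{qN,c\}\le1-e^{-c}.\tag{14}$$

A maximal light run starts at index $1$ or just after a heavy sample.

*Setting 1.* Put $x_i=0$ at heavy samples. On a maximal light run of length $N$, either stay at $0$ or move to $1$ and back. The cheaper choice costs at most $\min\{qN,1\}$. By (14),

$$\mathbb E\,\mathrm{OPT}_n\le(1+nq)(1-e^{-1}).$$

By Proposition 1, every causal rule pays at least $nq(1-q)-o(n)$ in expectation. Now take $q$ small.

*Setting 2.* Let $\lambda_i=c$ when $M$ divides $i$, and $\lambda_i=1$ otherwise. Take $q=M^{-2}\le c$. On a light run, an offline solution can rise for free and fall at the last cheap edge before the run ends. If there is no such edge, then $N<M$. So the run costs at most $\min\{qN,c\}+qM$, and

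$$\mathbb E\,\mathrm{OPT}_n\le(1+nq)\big(1-e^{-c}+1/M\big).$$

For a causal rule, fix $t\in[0,1)$ and add the telescoping term $q(z_i-z_{i-1})$ to the binary cost of step $i\ge2$. The result is

$$\ell(\xi_i,z_i)+q(z_i-z_{i-1})_++(\lambda_{i-1}-q)(z_{i-1}-z_i)_+ .$$

This is always nonnegative. When $\lambda_{i-1}=1$, its mean is at least $q(1-q)$, by (5) with $d=q$. Therefore

$$\mathbb EF_n(x)\ge(1-1/M)(n-1)\,q(1-q)-q .$$

Now take $M$ large. ∎

Letting $c\to0$ shows that no finite factor covers all parameter sequences.

### 5.2 The unweighted $\ell_1$ loss

The instance above uses unequal weights. With equal weights, the sharp constant is smaller.

**Proposition 5.** Let $f_i(x)=w|x-y_i|$ for a fixed $w>0$, and let the parameters be constant. Then Algorithm 1 satisfies $\mathbb EF_n(x)\le\frac32\,\mathbb E\,\mathrm{OPT}_n+o(n)$. No causal rule has a smaller factor when $w=1/2$ and $y$ is uniform on $\{0,1\}$.

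*Proof.* At a fixed level, $\xi=\pm w$. Let $\alpha\le\beta$ be the probabilities of the two signs. From (6), $\omega\le\alpha\min\{w,\beta\}$, so we may assume $\alpha>0$.

Put $\rho(w)=\liminf_n\frac1n\mathbb E\min_zJ_{\lambda,\mu}(z)$. Each $J_{\lambda,\mu}(z)$ is a nonnegative, nondecreasing, affine function of $w\ge0$. Hence $\rho$ is nonnegative, nondecreasing and concave.

For $w=1$, the buffer (4) is full exactly after a positive step. For $w=1/2$, it is a birth–death chain on $\{0,\frac12,1\}$. Its stationary weights are proportional to $\alpha^2,\alpha\beta,\beta^2$, in this or the reverse order. Lemma 1 gives

$$\rho(1)=\alpha\beta,\qquad\rho(\tfrac12)=\frac{\alpha\beta}{2(1-\alpha\beta)},$$

and both are true limits. Since $\beta=2\alpha\cdot\frac12+(1-2\alpha)\cdot1$, concavity yields

$$\frac{\rho(\beta)}{\alpha\beta}\ge\frac{\alpha}{1-\alpha\beta}+1-2\alpha=\frac23+\frac{(1-2\alpha)(1-2\alpha+3\alpha^2)}{3(1-\alpha\beta)}\ge\frac23 .$$

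Thus $\rho(w)\ge\rho(\beta)\min\{w,\beta\}/\beta\ge\frac23\omega$. Fatou's lemma and (3) give $\liminf\mathbb E\,\mathrm{OPT}_n/n\ge\frac23\Omega$. The upper bound now follows from Proposition 2.

In the stated example, all levels in $[0,1)$ give the same binary problem, with $\alpha=\beta=1/2$. So $\Omega=1/4$ and $\mathbb E\,\mathrm{OPT}_n/n\to1/6$. Proposition 1 completes the proof. ∎

### 5.3 Independent losses with different distributions

**Proposition 6.** Fix constant parameters and $\delta>0$. There are independent weighted $\ell_1$ losses, with periodic distributions, for which every causal rule has

$$\liminf_{n\to\infty}\frac{\mathbb EF_n(x)}{\mathbb E\,\mathrm{OPT}_n}\ge\frac{3e}{e+2}-\delta,\qquad\text{where }\ \frac{3e}{e+2}\approx1.728 .$$

*Proof.* We specify each loss by its slope $\xi$ on $[0,1)$. The loss is $\xi|x|$ if $\xi>0$, and $|\xi|\,|x-1|$ if $\xi<0$. Let $q=1/k$.

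The first half of a period has $k$ random samples, each with $\xi=1$ (heavy) with probability $q$ and $\xi=-q$ (light) otherwise. One deterministic sample with $\xi=-1$ follows them. The second half is an independent copy with all signs reversed.

Offline, rise from $0$ to $1$ just after the last heavy sample of the first half, or at its start if there is none. Fall in the same way in the second half. A light sample is paid for only if a heavy sample follows it in the same half. So the mean cost per period is at most

$$1+2q\sum_{j=0}^{k-1}\big(1-(1-q)^j\big)=1+2(1-q)^k\le1+2/e .$$

For a causal rule, apply Lemma 2 at levels $t\in[0,1)$. Take $d_i=q$ at the random samples of the first half and at the deterministic sample of the second half. Take $d_i=1-q$ elsewhere. Each random sample contributes $q(1-q)$ to $\mathbb ES$. The deterministic sample with $\xi=-1$ contributes at least $1-2q$, and the one with $\xi=1$ contributes at least $0$. The total per period is at least $3-4q$. Now take $k$ large. ∎

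## 6 Conclusions

On i.i.d. data, forbidding the backward pass in GNIO costs a long-run factor of at most $1/(1-e^{-c})$, and this factor cannot be improved. For constant parameters it equals $e/(e-1)$, whatever the asymmetry between $\lambda$ and $\mu$. It is attained by running the sum, update and recover steps forward with damping. We have not determined the best constant when the losses are restricted to be quadratic, or when they are independent but not identically distributed.

## 7 Appendix

### 7.1 Proof of inequality (12)

By (11), $W(s)\le e^{-s}$. If $c\le u$, the left side of (12) equals $e^cW(c)$, which is at most $1$.

Now let $u<c\le1$. Put $L=-\ln u\in(0,\ln2]$ and $\kappa=L/d=L/(1-e^{-L})$, so that $\kappa\le2\ln2$. Hoeffding's lemma [12] states that

$$1-\theta+\theta e^{s}\le e^{\theta s+s^2/8}\qquad(0\le\theta\le1,\ s\in\mathbb R).\tag{15}$$

Since $1-\theta d=1-\theta+\theta e^{-L}$, equations (11) and (15) give $W(s)\le e^{-\kappa s+L^2/8}$.

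The function $(e^s-1)e^{-\kappa s}$ increases on $(0,1]$, because its logarithmic derivative there is at least $\frac e{e-1}-2\ln2>0$. Using $\kappa u=\kappa-L$, and then (15) with $\theta=1/e$, we obtain

$$\begin{aligned}W(u)+(e^c-1)W(c)&\le e^{1-\kappa+L^2/8}\Big(1-\frac1e+\frac{e^L}e\Big)\\&\le\exp\Big(1-\kappa+\frac Le+\frac{L^2}4\Big).\end{aligned}$$

From its quadratic term on, the series $\kappa=1+\frac L2+\frac{L^2}{12}-\frac{L^4}{720}+\cdots$ alternates, with terms of decreasing size for $L\le\ln2$. Hence $\kappa\ge1+\frac L2+\frac{L^2}{13}$. The last exponent is therefore at most

$$-L\Big(\frac12-\frac1e-\frac{9L}{52}\Big),$$

which is negative because $\frac9{52}\ln2<0.13<\frac12-\frac1e$. ∎

## References

1. J. Abounadi, D. Bertsekas and V. S. Borkar, Learning algorithms for Markov decision processes with average cost, SIAM Journal on Control and Optimization, 40 (2001)
2. S. Albers and J. Quedenfeld, Optimal algorithms for right-sizing data centers, extended version, arXiv:1807.05112 (2018)
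3. A. Antoniadis and K. Schewior, A tight lower bound for online convex optimization with switching costs, WAOA (2017)
4. N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior and C. Stein, A 2-competitive algorithm for online convex optimization with switching costs, APPROX (2015)
5. N. Bhuyan, D. Mukherjee and A. Wierman, Best of both worlds guarantees for smoothed online quadratic optimization, ICML (2024)
6. J. Correa, A. Cristi, P. Dütting, M. Hajiaghayi, J. Olkowski and K. Schewior, Trading prophets, arXiv:2305.15566 (2023)
7. A. Dvoretzky, J. Kiefer and J. Wolfowitz, Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator, Annals of Mathematical Statistics, 27 (1956)
8. G. D. Eppen and E. F. Fama, Cash balance and simple dynamic portfolio problems with proportional costs, International Economic Review, 10 (1969)
9. D. Gross and V. Nesme, Note on sampling without replacing from a finite collection of matrices, arXiv:1001.2738 (2010)
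10. T. P. Hill and R. P. Kertz, Comparisons of stop rule and supremum expectations of i.i.d. random variables, Annals of Probability, 10 (1982)
11. D. S. Hochbaum, An efficient algorithm for image segmentation, Markov random fields and related problems, Journal of the ACM, 48 (2001)
12. W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association, 58 (1963)
13. N. A. Johnson, A dynamic programming algorithm for the fused lasso and $L_0$-segmentation, Journal of Computational and Graphical Statistics, 22 (2013)
14. A. R. Karlin, M. S. Manasse, L. A. McGeoch and S. Owicki, Competitive randomized algorithms for nonuniform problems, Algorithmica, 11 (1994)
15. V. Kolmogorov, T. Pock and M. Rolínek, Total variation on a tree, SIAM Journal on Imaging Sciences, 9 (2016)
16. M. Lin, A. Wierman, L. L. H. Andrew and E. Thereska, Dynamic right-sizing for power-proportional data centers, IEEE/ACM Transactions on Networking, 21 (2013)
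17. P. A. P. Moran, The Theory of Storage, Methuen (1959)
18. W. Powell, A. Ruszczyński and H. Topaloglu, Learning algorithms for separable approximations of discrete stochastic optimization problems, Mathematics of Operations Research, 29 (2004)
19. Z. Yu, X. Chen and X. Li, A dynamic programming approach for generalized nearly isotonic optimization, arXiv:2011.03305 (2020)
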